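\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\sa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\DeclareMathOperator{\clip}{clip}

\title{Sharp Finite-Time Error Bounds for the Simulated Annealing Oracle\\ in Wasserstein Loss Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs-OT, proposed by Ye, Wang and Li, estimates a Wasserstein loss and its subgradient by simulated annealing on the dual optimal transport problem. Its known concentration bound controls the fluctuation of the estimate around its own accumulated drift, and does not bound the distance to the true loss. In this paper, we prove concentration around the true loss at the last iterate, from any starting point and under any deterministic nonincreasing schedule. For every such schedule, the resulting bound on the expected subgradient error is optimal in the worst case up to a universal constant. With $m$ support points and cost diameter $R$, order $mR^2/\varepsilon^2$ iterations are necessary and sufficient for accuracy $\varepsilon$. The method converges on all instances exactly when the temperatures tend to zero and have infinite sum. We also obtain a mixing time that does not depend on the support sizes, a guarantee for warm starts, and a two-sided version of the original bound under only the first of its two hypotheses.
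\end{abstract}

\section{Introduction}
An inexact oracle is useful to an optimization procedure to the extent that its error can be controlled. In Wasserstein loss minimization (WLM), each call for the value or the gradient of the loss is an optimal transport (OT) problem, and a learning algorithm makes many such calls. \citet{ye} proposed to answer them with \emph{Gibbs-OT}, a simulated annealing (SA) method. It alternately takes the $c$-transform of each dual potential and perturbs the result by exponential noise proportional to a temperature. A step costs as many operations as a Sinkhorn step, needs no exponentiation of the cost matrix, and can start from the output of the previous call.

The main theorem about this oracle \citep[Theorem~A.2]{ye} is a martingale inequality. It shows that the change in the estimated loss stays close to the sum of its conditional expected increments. That sum is random, and the theorem does not relate it to the Wasserstein loss. As its authors point out, the result gives no guarantee of approaching the dual optimum, and the cooling schedule has to be tuned by experiment.

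We determine the worst-case error of Gibbs-OT as a function of the schedule. Let $d$ be the dimension of the dual problem and $R$ the diameter of the cost, which is at most twice its largest entry. For temperatures $T_1\ge T_2\ge\cdots>0$, put
\begin{equation}\label{eq:E}
S_n(\Theta)=\sum_{s=1}^n T_s\Big(1-\frac{T_s}{\Theta}\Big)_+,\qquad
\mathcal E_n=\inf_{\Theta>T_n}\Big\{d\,\Theta+\frac{R^2}{8S_n(\Theta)}\Big\}.
\end{equation}
We prove that the expected dual gap and the expected subgradient error are at most $\mathcal E_n$. These errors, and that of the estimated loss, have exponential tails (Theorem~\ref{thm:upper}). The bound does not involve the marginals or the starting point. Conversely, for each support size and target accuracy there is a single instance on which no schedule does better, up to a universal constant (Theorem~\ref{thm:lower}).

Two observations give the upper bound. First, the one-sided noise of Gibbs-OT has a positive, log-Lipschitz density once potentials are taken modulo constants, and the $c$-transforms are nonexpansive in the same norm. Second, there is a scale of weighted $L^\alpha$ norms along which lowering the temperature costs nothing. As a result, the chain never needs to be close to equilibrium.

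\section{Related Work}
We know of no analysis of Gibbs-OT beyond that of \citet{ye}. Its closest deterministic relative is Sinkhorn's algorithm, which approximates the transport cost to accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log m)$ iterations for costs in $[0,1]$ \citep{dgk}. \citet{chizat} characterized the concave inverse-temperature schedules under which annealed Sinkhorn converges. For its potential-preserving variant, \citet{lb} proved that the dual values converge when the temperatures vanish and are not summable. They gave counterexamples for summable schedules and rates for polynomial ones. We find the same qualitative criterion for Gibbs-OT, although the mirror descent structure used in those papers plays no part here.

For SA with a linear objective on a convex body, \citet{kv06} bound the mean gap at equilibrium by $dT$, and run hit-and-run close to equilibrium at each temperature. General bounds for Gibbs sampling under hard constraints are polynomial in the dimension. For example, \citet{kv26} prove a relaxation time $O(d^3C_{\rm PI})$ for random single-coordinate updates of the uniform law on a convex body containing a unit ball, where $C_{\rm PI}$ is the Poincar\'e constant. These results concern other chains and do not cover arbitrary cooling.

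Several of our tools are borrowed. Spreading a displacement over many noisy nonexpansive steps is the method of \citet{fmtt}, which \citet{at} applied to mixing times. We use it in the form of a Harnack inequality \citep{wang,ac}. The moment estimate for a likelihood ratio of bounded range is from \citet{cr}, and the nonexpansiveness of monotone maps that commute with constants is from \citet{ct}. Time-dependent Lebesgue exponents are familiar from hypercontractivity and the Sobolev approach to SA \citep{hs}. Our use of them needs no functional inequality.

\section{Preliminaries of Optimal Transport}
We first fix notation and the measures of error.

\begin{definition}[OT and Cost Diameter]
Let $p\in\RR^{m_1}$ and $q\in\RR^{m_2}$ be probability vectors with positive entries, and let $M\in\RR_+^{m_1\times m_2}$. Put $d=m_1+m_2-1$ and
\begin{align*}
W=W(p,q)&=\min\{\langle Z,M\rangle: Z\ge0,\ Z\mathbf 1=p,\ Z^\top\mathbf 1=q\},\\
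R&=\max_{i,i',j,j'}\,(M_{ij}+M_{i'j'}-M_{ij'}-M_{i'j}).
\end{align*}
\end{definition}
If $R=0$, all couplings have the same cost, so we assume $R>0$.

\begin{definition}[Dual Gaps]
Let $\Omega$ be the set of pairs $(g,h)$ with $g_i-h_j\le M_{ij}$ for all $i,j$, modulo the addition of a common constant. It is a $d$-dimensional polyhedron. Define
\begin{gather*}
V(g,h)=\langle p,g\rangle-\langle q,h\rangle,\qquad G=W-V,\\
U_i(h)=\min_j(M_{ij}+h_j),\qquad L_j(g)=\max_i(g_i-M_{ij}),\\
G_1(g)=G(g,L(g)),\qquad G_2(h)=G(U(h),h).
\end{gather*}
\end{definition}
A pair is feasible if and only if $g\le U(h)$, or equivalently $h\ge L(g)$. By duality, $G\ge0$ on $\Omega$ and $G$ vanishes at some $f^*=(g^*,h^*)\in\Omega$. Since $p,q>0$, we have $g^*=U(h^*)$ and $h^*=L(g^*)$. The functions $G_k$ are defined on the quotient spaces $\mathcal X_k=\RR^{m_k}/\RR\mathbf 1$, which we equip with the norm
\[\|v\|=\max v-\min v.\]

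These gaps measure the quality of a subgradient exactly. Maximizing over probability vectors $p'$ gives
\[\max_{p'}\{\langle p',g\rangle-W(p',q)\}=\max_{Z\ge0,\,Z^\top\mathbf 1=q}\sum_{i,j}Z_{ij}(g_i-M_{ij})=\langle q,L(g)\rangle .\]
Hence $G_1(g)$ is the least $\varepsilon$ such that $W(p',q)\ge W(p,q)+\langle g,p'-p\rangle-\varepsilon$ for all $p'$. In the same way, $G_2(h)$ is the least $\varepsilon$ for which $-h$ is an $\varepsilon$-subgradient of $W(p,\cdot)$ at $q$.

\section{Simulated Annealing via Gibbs Sampling}
We study the unconstrained version of Gibbs-OT, the one analyzed by \citet{ye}, in which no coordinate is pinned.

\begin{definition}[Boltzmann Distribution]
For $T>0$, let $\pi_T$ be the probability measure on $\Omega$ with density $e^{-G/T}/\mathcal Z_T$.
\end{definition}

\begin{definition}[Gibbs-OT]
Given $x^0=g^0\in\RR^{m_1}$ and temperatures $T_s>0$, let $x^s=A_s(x^{s-1})+\xi^s$ for $s\ge1$, where
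\[
A_s=L,\quad \xi^s_j=T_s\theta^s_j/q_j\quad(s\text{ odd}),\qquad\quad
A_s=U,\quad \xi^s_i=-T_s\theta^s_i/p_i\quad(s\text{ even}).
\]
The $\theta$'s are independent standard exponential variables. A \emph{cooling schedule} is a deterministic nonincreasing sequence $(T_s)$.
\end{definition}
Two steps make one iteration of Algorithm~1 of \citet{ye}. The identities
\begin{equation}\label{eq:split}
G(g,h)=G_1(g)+\langle q,h-L(g)\rangle=G_2(h)+\langle p,U(h)-g\rangle
\end{equation}
show that step $s$ draws one block from its conditional law under $\pi_{T_s}$ given the other. They also show that the marginal of $\pi_T$ on $\mathcal X_k$ has density proportional to $e^{-G_k/T}$. By Lemma~\ref{lem:geo}(b), $\mathcal Z_T$ is finite, so no truncation of $\Omega$ is needed.

\begin{definition}[Outputs of the Oracle]
Let $y^s=A_{s+1}(x^s)$. Write $f^{s+1}\in\Omega$ for the pair $x^s,x^{s+1}$, and $z^{s+1}$ for the pair $y^{s-1},y^s$, in both cases with the block indexed by $i$ first. The \emph{subgradient error} is $e_n=G_1(y^n)$ for odd $n$ and $e_n=G_2(y^n)$ for even $n$.
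\end{definition}
The $z^s$ are the auxiliary statistics of \citet{ye}, with the same numbering. The pair $z^1$ consists of $y^0$ and a fixed vector. The oracle reports $V(z^{n+1})$ as the loss, and $y^n$ or $-y^n$ as a subgradient. A transform cannot increase the gap, so $e_n\le G(f^{n+1})$. Also $e_n\le R$ by Lemma~\ref{lem:geo}(a).

\section{Gibbs-OT: Sharp Error Bounds for the Oracle}
Our main result bounds the distance of all the outputs from their exact values. Proofs are in the appendices.

\begin{theorem}[Concentration around the true loss]\label{thm:upper}
For every cooling schedule, starting point, $n\ge1$, $\Theta>T_n$ and $0\le\lambda<1/\Theta$,
\begin{equation}\label{eq:mgf}
\E\, e^{\lambda G(f^{n+1})}\le(1-\lambda\Theta)^{-d}\exp\Big(\frac{\lambda R^2}{8S_n(\Theta)}\Big).
\end{equation}
Consequently $\E e_n\le\E G(f^{n+1})\le\mathcal E_n$. Moreover, for every $u>0$, with probability at least $1-2e^{-u}$,
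\begin{equation}\label{eq:tail}
\max\big\{|V(z^{n+1})-W|,\ G(f^{n+1}),\ e_n\big\}\le\frac{R^2}{8S_n(\Theta)}+\Theta\big(d+\sqrt{2du}+u\big).
\end{equation}
\end{theorem}

The parameter $\Theta$ appears only in the analysis. Steps hotter than $\Theta$ are ignored, the colder ones reduce the initial error according to their total temperature, and $d\Theta$ pays for thermal noise. The next theorem shows that this tradeoff is the true one.

\begin{theorem}[Optimality for every schedule]\label{thm:lower}
There is a universal $c>0$ with the following property. For all $m\ge4$ and $0<\varepsilon\le R$, there are an instance with $m_1=m_2=m$ and cost diameter $R$, and a starting point, such that for every cooling schedule and every $n\ge1$,
\[\mathcal E_n\ge\varepsilon\quad\Longrightarrow\quad\E e_n\ge c\,\varepsilon .\]
In particular, for each cooling schedule and each $n$, the supremum over starting points and instances of this size and diameter satisfies
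\[c\min\{R,\mathcal E_n\}\le\sup\E e_n\le\min\{R,\mathcal E_n\}.\]
\end{theorem}

At a fixed temperature, the same method gives a mixing time that is independent of $m_1,m_2,p$ and $q$.

\begin{theorem}[Dimension-free mixing]\label{thm:mix}
If $T_s=T$ for all $s$, then from any starting point the total variation distance between the law of $f^{n+1}$ and $\pi_T$ is at most $\exp(-\lfloor n/n_0\rfloor)$, where $n_0=\lceil R^2/T^2\rceil$. For some $2\times2$ instance of diameter $R$ and some starting point, the distance is at least $\frac12-32nT^2/R^2$.
\end{theorem}

We finally return to the martingale of \citet{ye}. Here $T_s$ may be any positive $\mathcal F_s$-measurable variable, where $\mathcal F_s=\sigma(z^1,\dots,z^s)$. Let
\[r^n=V(z^n)-\sum_{s<n}\E[V(z^{s+1})-V(z^s)\mid\mathcal F_s].\]
As in their paper, let $C^sT_s$ be the conditional mean, given $\mathcal F_s$, of $\langle p,y^s-U(y^{s-1})\rangle$ for odd $s$ and of $\langle q,L(y^{s-1})-y^s\rangle$ for even $s$.

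\begin{proposition}[Two-sided martingale bound]\label{prop:mart}
Suppose $C^sT_s\le a_s$ for $s<n$, with constants $a_s>0$. Then for all real $\lambda<1/\max_s a_s$,
\[\E\,e^{\lambda(r^n-r^1)}\le\prod_{s<n}\frac{e^{-\lambda a_s}}{1-\lambda a_s}.\]
With $\sigma^2=\sum_{s<n}a_s^2$, each of the events $r^n-r^1<-\sigma\sqrt{2u}$ and $r^n-r^1>\sigma\sqrt{2u}+u\max_sa_s$ has probability at most $e^{-u}$.
\end{proposition}

\begin{remark}
The lower tail is the one in Theorem~A.2 of \citet{ye}. Their upper tail requires a second hypothesis, which involves a logarithm of the support size and the horizon, and a regret term that need not vanish with the temperature. Proposition~\ref{prop:mart} gives a Bernstein bound without that hypothesis.
\end{remark}

\section{Applications of the Bounds}
\subsection{Cooling Schedules}

\begin{corollary}[Optimal rate]
Every cooling schedule has $\mathcal E_n\ge R\sqrt{2d/n}$, with equality for the constant temperature $R/\sqrt{8dn}$. The schedule $T_s=R/\sqrt{12ds}$ has $\mathcal E_n\le R\sqrt{3d/n}$ for all $n$ simultaneously. Hence, for $m_1=m_2=m\ge4$, the best worst-case value of $\E e_n$ is of order $R\min\{1,\sqrt{m/n}\}$.
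\end{corollary}
\begin{proof}
We have $S_n(\Theta)\le n\Theta/4$, with equality when $T_s=\Theta/2$ for all $s$. Minimizing $d\Theta+R^2/(2n\Theta)$ gives the first claim. For the second, take $\Theta=3T_n$. At least $3n/4$ indices $s\le n$ have $T_s\in[T_n,2T_n]$, and each contributes at least $2T_n/3$ to $S_n(\Theta)$. So $\mathcal E_n\le3dT_n+R^2/(4nT_n)=R\sqrt{3d/n}$. The last claim follows from Theorem~\ref{thm:lower}.
\end{proof}

\begin{corollary}[Convergence criterion]
A cooling schedule gives $\E e_n\to0$ for all instances and starting points if and only if $T_s\to0$ and $\sum_sT_s=\infty$. In that case $V(z^n)\to W$ in probability.
\end{corollary}
\begin{proof}
Under the two conditions, $S_n(\Theta)\to\infty$ for every $\Theta>0$, and Theorem~\ref{thm:upper} applies. If either fails, then $\mathcal E_n\ge dT_n+R^2/(8\sum_{s\le n}T_s)$ stays above some $\varepsilon\in(0,R]$. Theorem~\ref{thm:lower} then gives one instance with $\E e_n\ge c\varepsilon$ for all $n$.
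\end{proof}

\begin{remark}
Geometric cooling with a fixed ratio therefore fails on some instances. The Coulomb experiment of \citet{ye} instead adapts the ratio to the budget $n$, with a schedule of the form $T_s=T_0e^{-\eta s}$ and $\eta=4n^{-1}\log n$. Fix $T_0,R,d$ and let $n\to\infty$. Then $S_n(\Theta)=O(\Theta/\eta)$ for all $\Theta$. At $\Theta=R\sqrt{\eta/d}$, the steps with $T_s\in[\Theta/4,\Theta/2]$ attain this order. So $\mathcal E_n\asymp R\sqrt{d\log n/n}$, which is a factor $\sqrt{\log n}$ from optimal.
\end{remark}

\subsection{Warm Starts}
In a WLM, each call inherits $g^0$ from a call with nearby marginals. The diameter $R$ can then be replaced by the distance to any good potential for the new problem, at the price of a logarithm.

\begin{proposition}\label{prop:warm}
Let $\hat h\in\RR^{m_2}$ and $\rho=\|L(g^0)-\hat h\|$. For every cooling schedule, \eqref{eq:mgf} and \eqref{eq:tail} hold with $\Theta=2T_1$ and with $R^2/(8S_n(\Theta))$ replaced by
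\[2G_2(\hat h)+\frac{\rho^2}{4\sum_{s\le n}T_s}+2dT_1\log\Big(e+\frac{eR}{dT_1}\Big).\]
\end{proposition}
For example, take $\hat h=h^*$ and the constant temperature $\varepsilon/(d\log(e+R/\varepsilon))$. The expected error is then $O(\varepsilon)$ after $O(1+d\rho^2\varepsilon^{-2}\log(e+R/\varepsilon))$ steps.

\section{Discussions}
The quantity $\mathcal E_n$ can be computed from $d$, $R$ and the schedule before Gibbs-OT is run, and it gives the worst-case subgradient error up to a constant. It also marks a limit of the method. In the worst case, annealing gains at most a constant over a well-chosen fixed temperature. The number of steps must grow linearly in $m$, whereas Sinkhorn's algorithm needs only logarithmic growth to approximate the cost. The reason is that accuracy $\varepsilon$ requires temperatures of order $\varepsilon/m$, at which heavy support points move slowly.

Our error bounds assume finite costs and a schedule fixed in advance. For schedules that react to the trajectory we have proved only Proposition~\ref{prop:mart}, and we do not know whether they can avoid the factor $m$. The lower bound concerns the subgradient error and the dual gap. It makes no claim about $|V(z^n)-W|$, in which errors of opposite sign may cancel.

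\begin{thebibliography}{99}
\bibitem[Altschuler and Chewi(2023)]{ac} J.~M. Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
\bibitem[Altschuler and Talwar(2022)]{at} J.~M. Altschuler and K.~Talwar. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. arXiv:2210.08448, 2022.
\bibitem[Barlow and Proschan(1975)]{bp} R.~E. Barlow and F.~Proschan. \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.
\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Cesar and Rogers(2021)]{cr} M.~Cesar and R.~Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. In \emph{ALT}, 2021.
\bibitem[Chizat(2024)]{chizat} L.~Chizat. Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. arXiv:2408.11620, 2024.
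\bibitem[Crandall and Tartar(1980)]{ct} M.~G. Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.}, 78:385--390, 1980.
\bibitem[Dvurechensky et~al.(2018)]{dgk} P.~Dvurechensky, A.~Gasnikov and A.~Kroshnin. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. In \emph{ICML}, 2018.
\bibitem[Feldman et~al.(2018)]{fmtt} V.~Feldman, I.~Mironov, K.~Talwar and A.~Thakurta. Privacy amplification by iteration. In \emph{FOCS}, 2018.
\bibitem[Holley and Stroock(1988)]{hs} R.~Holley and D.~Stroock. Simulated annealing via Sobolev inequalities. \emph{Comm. Math. Phys.}, 115:553--569, 1988.
\bibitem[Kalai and Vempala(2006)]{kv06} A.~T. Kalai and S.~Vempala. Simulated annealing for convex optimization. \emph{Math. Oper. Res.}, 31(2):253--266, 2006.
\bibitem[Kook and Vempala(2026)]{kv26} Y.~Kook and S.~S. Vempala. Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878, 2026.
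\bibitem[Lipinski and Buze(2026)]{lb} D.~Lipinski and M.~Buze. Convergence of potential-preserving annealed Sinkhorn algorithm. arXiv:2611.30984, 2026.
\bibitem[Wang(1997)]{wang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields}, 109:417--424, 1997.
\bibitem[Ye et~al.(2017)]{ye} J.~Ye, J.~Z. Wang and J.~Li. A simulated annealing based inexact oracle for Wasserstein loss minimization. In \emph{ICML}, 2017. arXiv:1608.03859.
\end{thebibliography}

\appendix

\section{Structural Properties of Gibbs-OT}
We need one lemma each for the transforms, the noise and the change of temperature. Throughout, $\Lambda(v)=\langle q,v\rangle-\min v$ for $v\in\mathcal X_2$. This function is positively homogeneous and at least $\|v\|\min_jq_j$, so $e^{-\Lambda/T}$ is integrable on $\mathcal X_2$.

\medskip\noindent\textbf{Transforms.} The maps $U$ and $L$ are nonexpansive and have ranges of diameter at most $R$.

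\begin{lemma}\label{lem:geo}
(a) $\|U(h)-U(h')\|\le\min\{\|h-h'\|,R\}$, and likewise for $L$. Moreover, $G_1(U(h))\le R$ and $G_2(L(g))\le R$.

(b) For all $h$ and $\hat h$, we have $\Lambda(h-h^*)-R\le G_2(h)\le G_2(\hat h)+\Lambda(h-\hat h)$.
\end{lemma}
\begin{proof}
(a) The map $U$ is monotone and commutes with constants. Therefore
\begin{equation}\label{eq:mono}
\min(h-h')\le U_i(h)-U_i(h')\le\max(h-h'),
\end{equation}
and the same holds for $L$. This gives nonexpansiveness. If $j'$ attains $U_i(h')$ and $j$ attains $U_{i'}(h)$, then
\[[U_i(h)-U_{i'}(h)]+[U_{i'}(h')-U_i(h')]\le M_{ij}-M_{i'j}+M_{i'j'}-M_{ij'}\le R.\]
For $g=U(h)$, the analogue of \eqref{eq:mono} for $L$ gives
\[G_1(g)=\langle q,L(g)-L(g^*)\rangle-\langle p,g-g^*\rangle\le\|g-g^*\|=\|U(h)-U(h^*)\|\le R.\]
The remaining claims are symmetric.

(b) The upper bound is the left inequality of \eqref{eq:mono} with $h'=\hat h$. For the lower bound, let $j$ minimize $h_j-h^*_j$. Since $h^*=L(g^*)$, some $i$ has $g_i^*=M_{ij}+h_j^*$, and then $U_i(h)-g^*_i\le\min(h-h^*)$. By (a), every entry of $U(h)-g^*$ is at most $\min(h-h^*)+R$. Substitute this into $G_2(h)=\langle q,h-h^*\rangle-\langle p,U(h)-g^*\rangle$.
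\end{proof}

\noindent\textbf{Noise.} For $F:\mathcal X_k\to[0,\infty]$ and $b\ge0$, put
\[F^{[b]}(x)=\sup_{\|v\|\le b}F(x+v),\qquad P_sF(x)=\E F(A_s(x)+\xi^s).\]
Both operations preserve lower semicontinuity, the second by Fatou's lemma. We apply them only to lower semicontinuous functions, so all functions below are measurable.

\begin{lemma}\label{lem:shift}
Let $\xi$ be the noise of a step at temperature $T$. Let $\alpha>1$, $\rho,b\ge0$ and $\|y'-y\|\le\rho+b$. Then
\[\E F(y'+\xi)\le\exp\Big(\frac{\rho^2}{8(\alpha-1)T^2}\Big)\Big(\E\big[F^{[b]}(y+\xi)^\alpha\big]\Big)^{1/\alpha}.\]
\end{lemma}
\begin{proof}
We treat an odd step. An even step follows by changing signs and replacing $q$ by $p$. On $\RR^{m_2}$ the density of $\xi$ is proportional to $e^{-\langle q,x\rangle/T}1\{x\ge0\}$. Integrate it along the line $x+t\mathbf 1$, on which the constraint reads $t\ge-\min x$. Since $\sum_jq_j=1$, the density of $\xi$ on $\mathcal X_2$ is proportional to $e^{-\Lambda(x)/T}$.

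Write $y'-y=v+v'$ with $\|v\|\le\rho$ and $\|v'\|\le b$. The likelihood ratio $\ell$ of $\xi+v$ to $\xi$ on $\mathcal X_2$ satisfies
\[T\log\ell(x)=\langle q,v\rangle-[\min x-\min(x-v)].\]
The bracket lies in $[\min v,\max v]$, so $\log\ell$ takes values in an interval of length $\rho/T$. The function $\psi(\beta)=\log\E\ell(\xi)^\beta$ vanishes at $0$ and $1$. Its second derivative is a variance of $\log\ell$, hence at most $\rho^2/(4T^2)$. It follows that $\psi(\beta)\le\beta(\beta-1)\rho^2/(8T^2)$ for $\beta\ge1$. Finally,
\[\E F(y'+\xi)\le\E F^{[b]}(y+v+\xi)=\E[F^{[b]}(y+\xi)\ell(\xi)],\]
and H\"older's inequality with $\beta=\alpha/(\alpha-1)$ gives the claim.
\end{proof}

\noindent\textbf{Cooling.} Fix $\Theta>0$ and $0<\lambda<1/\Theta$, and define $\tau$ by $1/\tau=1/\Theta-\lambda$. For $T<\Theta$ and $F\ge0$ on $\Omega$, put
\[\alpha(T)=1+\frac1\lambda\Big(\frac1T-\frac1\Theta\Big),\qquad
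|F|_T=\big\|Fe^{-\lambda G}\big\|_{L^{\alpha(T)}(\pi_\tau)}.\]
A function of one block is regarded as a function on $\Omega$.

\begin{lemma}\label{lem:cool}
(a) $|F|_T=|1|_T\,\|F\|_{L^{\alpha(T)}(\pi_T)}$.

(b) If $T'\le T$, then $|F|_T\le|F|_{T'}$.

(c) $|e^{\lambda G}|_T=1$ and $|1|_T\ge(1-\lambda\Theta)^d$.
\end{lemma}
\begin{proof}
Part (a) follows from $\lambda\alpha(T)+1/\tau=1/T$. Part (b) holds because $\alpha(T')\ge\alpha(T)$ and $\pi_\tau$ is a probability measure. The first claim of (c) is immediate. For the second, $|1|_T\ge\int e^{-\lambda G}d\pi_\tau=\mathcal Z_\Theta/\mathcal Z_\tau$. Let $\kappa=\Theta/\tau=1-\lambda\Theta$. By convexity, the map $f\mapsto f^*+\kappa(f-f^*)$ sends $\Omega$ into itself, and the image of $f$ has gap at most $\kappa G(f)$. Hence $\mathcal Z_\Theta\ge\kappa^d\int_\Omega e^{-\kappa G/\Theta}=\kappa^d\mathcal Z_\tau$.
\end{proof}

\section{Proofs of Theorems and Propositions}

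\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume $\lambda>0$. Let $k\le n$ be the first index with $T_k<\Theta$, and write $\alpha_s=\alpha(T_s)$ and $S=S_n(\Theta)$. Fix a total displacement $\rho\ge0$. For $k\le s\le n$, put
\[\rho_s=\frac{\rho\,T_s(1-T_s/\Theta)}{S},\qquad
\gamma_s=\frac{\rho_s^2}{8(\alpha_s-1)T_s^2}=\frac{\lambda\rho_s^2}{8T_s(1-T_s/\Theta)}.\]
Then $\sum_s\rho_s=\rho$ and $\sum_s\gamma_s=\lambda\rho^2/(8S)$. Let $b_s=\sum_{s<t\le n}\rho_t$.

Let $F_s(x)=\E[e^{\lambda G(f^{n+1})}\mid x^s=x]$, so that $F_{s-1}=P_sF_s$, and let $H_s=F_s^{[b_s]}$. By \eqref{eq:split}, $F_n$ is a constant multiple of $e^{\lambda G_1}$ or $e^{\lambda G_2}$, so it is continuous. Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:step}
F_{s-1}(x')\le e^{\gamma_s}\big(P_s(H_s^{\alpha_s})(x)\big)^{1/\alpha_s}
\quad\text{whenever }\|A_s(x')-A_s(x)\|\le b_{s-1}.
\end{equation}
The operator $P_s$ is a conditional expectation under $\pi_{T_s}$. So by Lemma~\ref{lem:cool}(a), the right side of \eqref{eq:step}, as a function of $x$, has $|\cdot|_{T_s}$ norm $e^{\gamma_s}|H_s|_{T_s}$. Since $A_s$ is nonexpansive, this right side also bounds $H_{s-1}(x)$. With Lemma~\ref{lem:cool}(b), we get for $k<s\le n$
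\[|H_{s-1}|_{T_{s-1}}\le|H_{s-1}|_{T_s}\le e^{\gamma_s}|H_s|_{T_s}.\]
At the last step, $H_n=F_n$ is a conditional expectation of $e^{\lambda G}$ under $\pi_{T_{n+1}}$. Jensen's inequality and Lemma~\ref{lem:cool} give $|H_n|_{T_n}\le|F_n|_{T_{n+1}}\le|e^{\lambda G}|_{T_{n+1}}=1$. Chaining these inequalities and using Lemma~\ref{lem:cool}(a,c),
\begin{equation}\label{eq:chain}
e^{\gamma_k}\|H_k\|_{L^{\alpha_k}(\pi_{T_k})}\le(1-\lambda\Theta)^{-d}\,e^{\lambda\rho^2/(8S)}.
\end{equation}

Now take $\rho=R$. By Lemma~\ref{lem:geo}(a), the condition in \eqref{eq:step} holds at $s=k$ for all pairs $x,x'$. Taking the $L^{\alpha_k}(\pi_{T_k})$ norm in $x$ shows that $\sup F_{k-1}$ is at most the left side of \eqref{eq:chain}. This proves \eqref{eq:mgf}. Jensen's inequality and $\lambda\downarrow0$ give the bound on the mean.

For the tail we use the standard sub-gamma bound \citep[Section~2.4]{blm}: if $\log\E e^{\lambda X}\le\lambda^2v/(2(1-\lambda a))$ for $0<\lambda<1/a$, then $\Pr(X>\sqrt{2vu}+au)\le e^{-u}$. We also have
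\begin{equation}\label{eq:log}
-t-\log(1-t)\le\frac{t^2}{2(1-t_+)}\qquad(t<1).
\end{equation}
So the sub-gamma bound applies to $G(f^{n+1})-d\Theta-R^2/(8S)$ with $v=d\Theta^2$ and $a=\Theta$. This handles $G(f^{n+1})$ and $e_n$.

Finally, $x^n=y^{n-1}+\xi^n$ implies
\[V(z^{n+1})-W=T_n\Gamma-G_l(x^n),\]
where $l=2$ for odd $n$, $l=1$ for even $n$, and $\Gamma$ is the sum of the $m_l\le d$ exponential variables of step $n$. Here $0\le G_l(x^n)\le G(f^{n+1})$. By the same tail bound, $0\le T_n\Gamma\le\Theta(d+\sqrt{2du}+u)$ with probability at least $1-e^{-u}$. A union bound gives \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The instance has two heavy points and many light ones. The objective pulls the potentials of the heavy points together, but only weakly. The proof shows that the light points keep them apart until the temperature is of order $\varepsilon/m$.

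\medskip\noindent\textbf{The instance.}
Multiplying $M$, $g^0$ and the temperatures by a common factor scales $R$, $\mathcal E_n$ and $e_n$ by that factor, so assume $R=2$. Define
\[\Phi(t)=\frac{e^{25t}-1}{3(e^{25}-1)}\quad(0\le t<1),\qquad\Phi(t)=0\quad(t<0),\qquad\Phi(t)=1\quad(t\ge1).\]
Let $c_0=\int_0^12t\Phi(t)\,dt\in(0,1/3)$ and $c_1=\min\{1/2048,\,c_0/60\}$. Put
\[K=m-2,\qquad\delta=c_1\varepsilon,\qquad w=4\delta/K,\qquad\mu=(1-5\delta)/2,\qquad\nu=\mu+\delta.\]
Then $2/5\le\mu<\nu<\nu+\delta\le1/2$ and $\mu+\nu+Kw=1$. Index rows and columns by $\{\sa,\sfb,1,\dots,K\}$, and set
\[p_\sa=q_\sfb=\nu,\qquad p_\sfb=q_\sa=\mu,\qquad p_k=q_k=w\quad(1\le k\le K).\]
Let $M_{ij}=0$ if $i=j$, $i=\sa$ or $j=\sfb$, and $M_{ij}=1$ otherwise. Since $K\ge2$, the diameter is $2$. Start from $g^0_\sfb=1$, with all other entries zero.

The transforms are
\begin{align*}
U_\sa&=\min h,&U_\sfb&=\min\{h_\sfb,\ \min h+1\},&U_k&=\min\{h_k,U_\sfb\},\\
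L_\sfb&=\max g,&L_\sa&=\max\{g_\sa,\ \max g-1\},&L_k&=\max\{g_k,L_\sa\}.
\end{align*}
Thus $y^s_\sa\le y^s_k\le y^s_\sfb\le y^s_\sa+1$ for all $s$. Put $Y_s=1-(y^s_\sfb-y^s_\sa)\in[0,1]$ and $v_s=\E Y_s^2$. Note that $Y_0=0$.

The plan $Z_{\sa\sa}=Z_{\sfb\sfb}=\mu$, $Z_{\sa\sfb}=\delta$, $Z_{kk}=w$ has cost zero. Hence every feasible pair satisfies
\[G(g,h)=\sum_{i,j}Z_{ij}(M_{ij}-g_i+h_j)\ge\delta(h_\sfb-g_\sa)\ge\delta\max\{g_\sfb-g_\sa,\ h_\sfb-h_\sa\}.\]
It follows that
\begin{equation}\label{eq:ev}
\E e_n\ge\delta\,\E(1-Y_n)\ge\delta(1-v_n)/2.
\end{equation}

\noindent\textbf{One step.}
Call $k\in\{1,\dots,K\}$ \emph{attached} at time $s$ if $y^s_k=y^s_\sa$ for even $s$, or $y^s_k=y^s_\sfb$ for odd $s$. Let $N_s$ be the number of attached points, so $N_0=K$. Changing the sign of the potentials and exchanging the labels $\sa,\sfb$ turns an even step into an odd step, and preserves $Y_s$ and attachment. So it suffices to derive \eqref{eq:Y} and \eqref{eq:att} below for odd $s$.

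Write $h=x^s$ and $y=y^{s-1}$, and let $\clip$ be the projection onto $[0,1]$. The formulas for $U$ give $1-Y_s=\clip(h_\sfb-\min_{j\ne\sfb}h_j)$. Restricting the minimum to $\sa$ and the points attached at time $s-1$, we obtain
\begin{equation}\label{eq:Y}
Y_s\le\clip(Y_{s-1}+\zeta_s),\qquad
\zeta_s=T_s\Big(\frac{\theta'}{\mu+wN_{s-1}}-\frac{\theta_\sfb}{\nu}\Big)\le\bar\zeta_s:=T_s\Big(\frac{\theta_\sa}{\mu}-\frac{\theta_\sfb}{\nu}\Big).
\end{equation}
Here $\theta'/(\mu+wN_{s-1})$ is the minimum of $\theta_\sa/\mu$ and of $\theta_k/w$ over attached $k$. Given the past, $\theta'$ is standard exponential. The variable $\bar\zeta_s$ is independent of the past.

If $k$ is not attached at time $s$, then $h_k<U_\sfb(h)\le h_\sfb$. Since $y_\sfb-y_k\le1$, this forces $\theta_k<w/T_s+w\theta_\sfb/\nu$, an event of probability at most $w/T_s+w/\nu$. By Markov's inequality,
\begin{equation}\label{eq:att}
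\Pr(N_s<K/2)\le2(w/T_s+w/\nu).
\end{equation}

We divide the steps into three groups. They occur in the order below because the schedule is nonincreasing, and any of them may be empty.

\medskip\noindent\textbf{High temperatures: $T_s\ge\delta/25$.}
We show by induction that $\Pr(Y_s\le t)\ge\Phi(t)$ for all $t$. This holds at $s=0$, and is trivial for $t\notin[0,1)$. For $t\in[0,1)$, \eqref{eq:Y} and the induction hypothesis give
\[\Pr(Y_s\le t)\ge\Psi(t):=\E\Phi(t-\bar\zeta_s).\]
The function $\Psi$ is continuous on $\RR$ and twice differentiable on $(0,1)$. Inverting the two exponential convolutions gives $(1+\frac{T_s}{\mu}\partial)(1-\frac{T_s}{\nu}\partial)\Psi=\Phi$ there, that is,
\[\Psi-\Phi=\frac{T_s^2}{\mu\nu}\Big(\Psi''-\frac{\delta}{T_s}\Psi'\Big).\]
At the endpoints, $\Psi(0)\ge0=\Phi(0)$ and $\Psi(1)\ge\Pr(\bar\zeta_s\le0)=\mu/(\mu+\nu)\ge1/3=\Phi(1-)$. If $\Psi-\Phi$ were negative somewhere in $(0,1)$, it would have a negative interior minimum. At that point $\Psi'=\Phi'$ and $\Psi''\ge\Phi''=25\Phi'\ge(\delta/T_s)\Psi'$, which contradicts the equation. This completes the induction. Throughout this group, and also at $s=0$,
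\[v_s=1-\int_0^12t\Pr(Y_s\le t)\,dt\le1-c_0.\]

\noindent\textbf{Intermediate temperatures: $32w\le T_s<\delta/25$.}
Whenever $T_s<\delta/25$, we have $\E\zeta_s^2\le4T_s^2/\mu^2\le\delta T_s$. So \eqref{eq:Y} gives
\begin{equation}\label{eq:v}
v_s\le v_{s-1}+2T_s\E[Y_{s-1}D_s]+\delta T_s,\qquad D_s=\frac1{\mu+wN_{s-1}}-\frac1\nu .
\end{equation}
We always have $D_s\le\delta/(\mu\nu)\le7\delta$. If $N_{s-1}\ge K/2$, then $D_s\le-\delta/(\nu(\nu+\delta))\le-4\delta$. Therefore
\[Y_{s-1}D_s\le-4\delta Y_{s-1}^2+11\delta\,1\{N_{s-1}<K/2\}.\]
In the present group, $\Pr(N_{s-1}<K/2)\le1/8$. For $s=1$ this holds because $N_0=K$. For $s>1$ it follows from \eqref{eq:att}, since both $T_{s-1}$ and $\nu$ are at least $T_s\ge32w$. Hence
\[v_s\le(1-8\delta T_s)v_{s-1}+4\delta T_s\le\max\{v_{s-1},1/2\},\]
and the bound $v_s\le1-c_0$ persists.

\medskip\noindent\textbf{Low temperatures: $T_s<\min\{32w,\delta/25\}$.}
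Here \eqref{eq:v} gives $v_s\le v_{s-1}+15\delta T_s$. Let $\Theta=64w$. Each step of this group has $T_s\le2T_s(1-T_s/\Theta)$. So for every $n$,
\[v_n\le1-c_0+30\,\delta S_n(\Theta).\]
Suppose $\mathcal E_n\ge\varepsilon$. If $\Theta\le T_n$, then $S_n(\Theta)=0$. Otherwise \eqref{eq:E} gives $\varepsilon\le d\Theta+1/(2S_n(\Theta))$. Since $d=2K+3\le4K$, we have $d\Theta\le1024\delta\le\varepsilon/2$, and so $S_n(\Theta)\le1/\varepsilon$. In both cases $v_n\le1-c_0+30c_1\le1-c_0/2$. By \eqref{eq:ev}, $\E e_n\ge c_0c_1\varepsilon/4$.

The last statement of the theorem follows by taking $\varepsilon=\min\{R,\mathcal E_n\}$, together with Theorem~\ref{thm:upper} and $e_n\le R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Let $Q$ be the kernel of any $n_0$ consecutive steps, and let $F$ be bounded and continuous. Apply Lemma~\ref{lem:shift} to $|F|$ repeatedly as in \eqref{eq:step}, with $\alpha=2$ and displacement $R/n_0$ at every step. Squaring and composing the inequalities gives, for all $x,x'$,
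\[(QF(x'))^2\le e^{R^2/(4n_0T^2)}Q(F^2)(x)\le e^{1/4}Q(F^2)(x).\]
Let $\varphi$ be continuous with values in $[0,1]$, and let $\eta=Q\varphi(x')-Q\varphi(x)$. The choice $F=1+4\eta(\varphi-Q\varphi(x))$ gives $(1+4\eta^2)^2\le e^{1/4}(1+4\eta^2)$. Hence $|\eta|\le\frac12\sqrt{e^{1/4}-1}<1/e$, and $Q$ contracts total variation distances by the factor $1/e$. Comparing with a chain started from $\pi_T$ proves the upper bound, because $f^{n+1}$ is generated from $x^n$ by the same kernel in both chains.

For the lower bound, take $p=q=(\frac12,\frac12)$, $M_{21}=R$, all other costs zero, and $g^0=0$. Then $X_s=y^s_2-y^s_1$ is the projection of $x_2^s-x_1^s$ onto $[0,R]$. Also $x_2^s-x_1^s$ equals $X_{s-1}$ plus independent centered noise of variance $8T^2$. Since $X_0=0$, we get $\E X_n^2\le8nT^2$ and $\Pr(X_n\ge R/2)\le32nT^2/R^2$. On the other hand, $G_1(x)=G_2(x)=\frac12\operatorname{dist}(x_2-x_1,[0,R])$. By symmetry about $R/2$, the same event has probability at least $1/2$ under $\pi_T$.
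\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mart}]
Condition on $\mathcal F_s$, and let $s$ be odd; the even case is symmetric. Put $X_i=y_i^s-U_i(y^{s-1})\ge0$ and $\mu_i=\E X_i>0$. Then $\bar\mu=\sum_ip_i\mu_i=C^sT_s$ and $r^{s+1}-r^s=\sum_ip_iX_i-\bar\mu$. With $t_{ij}=M_{ij}+y_j^{s-1}-U_i(y^{s-1})\ge0$,
\[-\log\Pr(X_i>t)=\frac1{T_s}\sum_jq_j(t-t_{ij})_+ .\]
This function is convex and vanishes at $0$, so a classical comparison with the exponential law applies \citep{bp}. Namely, $J(t)=\Pr(X_i/\mu_i>t)-e^{-t}$ has integral zero, and for some $t_0$ it is nonnegative before $t_0$ and nonpositive after. For $\varphi(t)=e^{\lambda\bar\mu t}$ and a standard exponential $\theta$, it follows that
\[\E\varphi(X_i/\mu_i)-\E\varphi(\theta)=\int_0^\infty(\varphi'(t)-\varphi'(t_0))J(t)\,dt\le0.\]
Jensen's inequality with weights $p_i\mu_i/\bar\mu$ now gives
\[\E[e^{\lambda(r^{s+1}-r^s)}\mid\mathcal F_s]\le\frac{e^{-\lambda\bar\mu}}{1-\lambda\bar\mu}.\]
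For either sign of $\lambda$, the right side is nondecreasing in $\bar\mu\in[0,a_s]$. Iterating over $s$ proves the moment bound. The tails follow from \eqref{eq:log} and the sub-gamma bound, with $a=0$ for the lower tail.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:warm}]
Write $T=T_1$, and use the notation from the proof of Theorem~\ref{thm:upper} with $\Theta=2T$ and the given $\rho$. Then $k=1$, $S\ge\frac12\sum_{s\le n}T_s$ and $1/\alpha_1\le2\lambda T$.

On $\mathcal X_2$, the law of $\hat h+\xi^1$ has density $e^{-\Lambda(h-\hat h)/T}/I$, and the marginal of $\pi_T$ has density $e^{-G_2(h)/T}/I'$, where $I$ and $I'$ are normalizing constants. By Lemma~\ref{lem:geo}(b), the ratio of these densities is at most $e^{G_2(\hat h)/T}I'/I$.

Let $\kappa=dT/(dT+R)$. Since $G_2\ge0$, the same lemma gives $G_2(h)\ge\kappa(\Lambda(h-h^*)-R)$. By homogeneity of $\Lambda$,
\[I'/I\le e^{\kappa R/T}\kappa^{-(m_2-1)}\le(e/\kappa)^d.\]
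So the density ratio is at most $B=e^{G_2(\hat h)/T}(e/\kappa)^d\ge1$. Lemma~\ref{lem:shift} with $y'=L(g^0)$ and $y=\hat h$ yields
\[F_0(g^0)\le e^{\gamma_1}\big(\E H_1(\hat h+\xi^1)^{\alpha_1}\big)^{1/\alpha_1}\le B^{2\lambda T}e^{\gamma_1}\|H_1\|_{L^{\alpha_1}(\pi_T)}.\]
Combining this with \eqref{eq:chain} proves the moment bound. The tail bound follows as in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
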